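# A Short Proof of the Controllability Criterion for the State Covariance of Linear Stochastic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short constructive proof of the necessary and sufficient conditions of Liu and Tsiotras for steering the state covariance of a continuous-time, linear time-varying system with additive noise between arbitrary positive definite matrices over a finite horizon. The drift matrix is assumed integrable, the input and noise matrices square integrable, and the noise matrix right-continuous. The feedback gain is obtained by adding two explicit solutions of the covariance equation. For discrete-time systems with randomized controls, a similar superposition gives short proofs of their descriptions of the reachable covariances and of their controllability criterion.

## 1 Introduction

Covariance control began with the assignment of a steady-state covariance by feedback [1]. Its finite-horizon counterpart, covariance steering, asks for a control that transfers the state covariance between two prescribed matrices in a given time [2]. The first question about such a transfer is whether it is possible.

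For a controllable time-invariant pair without noise, this question was studied by Brockett [3]. His program was completed by Abdelgalil and Georgiou [4], and the noise-free time-varying case is treated in [5]. With additive noise, Mahmudov [6] considered systems that are controllable on every terminal subinterval. Chen, Georgiou, and Pavon [2] treated controllable time-invariant pairs. Their recent addendum [7] repairs the induction in [2] and also gives a short reduction to the noise-free result of [4]. In that reduction the control acts only on a short terminal window, during which little noise accumulates.

The general time-varying problem was solved by Liu and Tsiotras [8, Theorem 7]. The covariance is controllable exactly when the Gramian of the whole horizon is invertible and the noise at each instant enters in directions that the remaining control can reach. Under this condition the system may be uncontrollable on all short terminal windows, so the reduction in [7] does not apply as it stands. The proof in [8], which is the only one we know for the full statement, constructs the minimum-energy control. It determines when an indefinite Riccati equation has a solution, shows that the resulting endpoint map has a nonsingular Jacobian and is proper, and then invokes Hadamard's global inverse function theorem.

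*Contributions:* Our main contribution is a direct proof of this criterion (Theorem 3), under the regularity conditions of Section 2. We split the initial covariance into two halves. The first half absorbs all the noise and is made small by an explicit feedback. The second half is noise-free, and a square root of it is steered in open loop to supply the rest of the target. The first part is always positive definite, so the sum is realized by a state feedback even when the second part is singular. The only limiting argument is one use of dominated convergence, and no noise-free covariance controllability theorem is needed. As a secondary contribution, we reprove the discrete-time results [8, Theorems 1–4], with randomized controls allowed as in [8] (Theorems 1 and 2).

The criteria themselves are due to [8], and the ingredients of the proof have precedents.

- The substitution $U=F\Sigma$, which makes the covariance equation linear, is used in [2].
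- Adding a noise-free solution to a noise-driven one is the idea of the reduction in [7].
- The regularized inverse $(\varepsilon I+G)^{-1}$ of a Gramian is a standard tool in approximate controllability [6], [9].
- Open-loop steering of a matrix factor appears in [3], [4], and is used in [10] to join positive semi-definite matrices.

What we add is their combination over the whole horizon, with the initial covariance split so that the factor never has to be inverted.

Section 2 states the problems. Section 3 treats discrete time, using one lemma from the Appendix. Section 4 contains the main proof and does not depend on Section 3 or the Appendix. Section 5 works out an example.

## 2 Problem Formulation

The discrete-time system is
$$x_{j+1}=A_jx_j+B_ju_j+D_jw_j,\qquad j=0,\dots,k-1, \tag{1}$$
with $x_j\in\mathbb R^n$, $u_j\in\mathbb R^p$, and $w_j\in\mathbb R^q$. Each $w_j$ has zero mean and identity covariance, and is independent of all states, controls, and noise values that precede $x_{j+1}$. A control $u_j$ is square integrable and may depend on $x_0,\dots,x_j$ and on independent auxiliary randomness, as in [8, Proposition 2]. The covariance of $x_j$ is denoted by $\Sigma_j$. A matrix is *reachable from* $\Sigma_0$ if it equals $\Sigma_k$ for some control. The covariance is *controllable from time $0$ to $k$* if every positive semi-definite matrix is reachable from every $\Sigma_0\succeq0$.

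**Problem 1.** Describe the reachable covariances of (1), and decide when its covariance is controllable.

The continuous-time system is
$$dx(t)=A(t)x(t)\,dt+B(t)u(t)\,dt+D(t)\,dw(t),\qquad 0\le t\le T, \tag{2}$$
with the same dimensions. Here $w$ is a square-integrable martingale for a filtration $(\mathcal F_t)$, with $w(0)=0$ and $\mathbb E[w(t)w(t)^{\mathsf T}]=tI$. The initial state is square integrable and $\mathcal F_0$-measurable. We assume that $A$ is integrable, that $B$ and $D$ are square integrable, and that $D$ is right-continuous. These conditions, which include all continuous coefficients, make explicit the regularity left unstated in [8]. The last one is discussed in Remark 2.

A control is *admissible* if it depends only on time and the past of the state, and $\mathbb E\int_0^T|u|^2dt<\infty$. The covariance of $x(t)$ is denoted by $\Sigma(t)$. It is *controllable on $[0,T]$* if, for all $\bar\Sigma_0,\bar\Sigma_T\succ0$, some admissible control steers it from $\Sigma(0)=\bar\Sigma_0$ to $\Sigma(T)=\bar\Sigma_T$.

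**Problem 2.** Decide when the covariance of (2) is controllable on $[0,T]$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm, and $\|\cdot\|_F$ for the Frobenius norm. The Moore–Penrose inverse of $M$ is $M^+$, and the positive semi-definite square root of $M\succeq0$ is $M^{1/2}$. For symmetric $S,Q$ and a subspace $\mathcal V$, the phrase "$S\succeq Q$ on $\mathcal V$" means that $z^{\mathsf T}Sz\ge z^{\mathsf T}Qz$ for all $z\in\mathcal V$. Equality on $\mathcal V$ is defined in the same way. These relations are equivalent to $PSP\succeq PQP$ and $PSP=PQP$, where $P$ is the orthogonal projection onto $\mathcal V$, which is the form used in [8].

## 3 Discrete-Time Case

We first describe the reachable set and then read off the controllability criterion.

### 3.1 Reachability of the State Covariance

Let $\Phi_A(k,i)=A_{k-1}\cdots A_i$, with $\Phi_A(k,k)=I$, and define the reachability Gramian
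$$G(k,i)=\sum_{j=i}^{k-1}\Phi_A(k,j+1)B_jB_j^{\mathsf T}\Phi_A(k,j+1)^{\mathsf T}.$$
The kernels $\mathcal V_i=\ker G(k,i)$ satisfy $\mathcal V_0\subseteq\dots\subseteq\mathcal V_k=\mathbb R^n$. Put $L_0=\Sigma_0^{1/2}$ and $L_i=(D_{i-1}D_{i-1}^{\mathsf T})^{1/2}$ for $i\ge1$, and let
$$Q_i=\Phi_A(k,i)L_i^2\Phi_A(k,i)^{\mathsf T}.$$

**Theorem 1** ([8, Theorems 1–3]). *For $\Sigma_0\succeq 0$ and $S\succeq0$, the following are equivalent.*

*i) $S$ is reachable from $\Sigma_0$ at time $k$.*

*ii) $S=\sum_{j=0}^kQ_j$ on $\mathcal V_0$, and $S\succeq\sum_{j=i}^kQ_j$ on $\mathcal V_i$ for $i=1,\dots,k$.*

*iii) $S=\sum_{i=0}^kS_i$, where $S_i\succeq0$ and $S_i=Q_i$ on $\mathcal V_i$ for each $i$.*

**Proof:** *i) ⇒ ii).* If $z\in\mathcal V_i$, then $z^{\mathsf T}\Phi_A(k,j+1)B_j=0$ for $i\le j<k$. Thus $z^{\mathsf T}x_k$ is the sum of $z^{\mathsf T}\Phi_A(k,i)x_i$ and the independent terms $z^{\mathsf T}\Phi_A(k,j+1)D_jw_j$, $i\le j<k$. Taking variances,
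$$S=\Phi_A(k,i)\Sigma_i\Phi_A(k,i)^{\mathsf T}+\sum_{j=i+1}^kQ_j\quad\text{on }\mathcal V_i.$$
For $i=0$ this is the required equality. For $i\ge1$ it gives the required inequality, since the independence of $w_{i-1}$ implies $\Sigma_i\succeq L_i^2$.

*ii) ⇒ iii).* We choose $S_k,\dots,S_1$ in turn, keeping the remainder $R_i=S-\sum_{j>i}S_j$ positive semi-definite. For $j>i$ we have $S_j=Q_j$ on $\mathcal V_i\subseteq\mathcal V_j$, so ii) gives $R_i\succeq Q_i$ on $\mathcal V_i$. By Lemma 1 in the Appendix, there is $C$ with $\|C\|\le1$ and $CR_i^{1/2}z=Q_i^{1/2}z$ for $z\in\mathcal V_i$. Then $S_i=R_i^{1/2}C^{\mathsf T}CR_i^{1/2}$ satisfies $0\preceq S_i\preceq R_i$ and equals $Q_i$ on $\mathcal V_i$. Finally, take $S_0=R_0$, which equals $Q_0$ on $\mathcal V_0$ by the equality in ii).

*iii) ⇒ i).* For each $i$, Lemma 1 gives an orthogonal $C_i$ with $C_iS_i^{1/2}z=L_i\Phi_A(k,i)^{\mathsf T}z$ for $z\in\mathcal V_i$. Set $Y_i=S_i^{1/2}C_i^{\mathsf T}$. Then $Y_iY_i^{\mathsf T}=S_i$, and the columns of $Y_i-\Phi_A(k,i)L_i$ lie in $\mathcal V_i^\perp=\operatorname{range}G(k,i)$. Write this difference as $G(k,i)K_i$. The inputs $W_{i,j}=B_j^{\mathsf T}\Phi_A(k,j+1)^{\mathsf T}K_i$ drive
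$$X_{i,j+1}=A_jX_{i,j}+B_jW_{i,j}$$
from $X_{i,i}=L_i$ to $X_{i,k}=Y_i$. Let $Z_j=[X_{0,j}\ \cdots\ X_{j,j}]$ and $W_j=[W_{0,j}\ \cdots\ W_{j,j}]$, so that
$$Z_{j+1}=[A_jZ_j+B_jW_j\quad L_{j+1}].$$
Apply $u_j=W_jZ_j^+x_j+\nu_j$, where the $\nu_j$ are independent auxiliary vectors with zero mean and covariance $W_j(I-Z_j^+Z_j)W_j^{\mathsf T}$. Suppose that $\Sigma_j=Z_jZ_j^{\mathsf T}$, as is the case for $j=0$. Since $Z_j^+Z_j$ is the orthogonal projection onto $\operatorname{range}Z_j^{\mathsf T}$, the control $u_j$ has covariance $W_jW_j^{\mathsf T}$ and cross-covariance $W_jZ_j^{\mathsf T}$ with $x_j$. Then (1) gives $\Sigma_{j+1}=Z_{j+1}Z_{j+1}^{\mathsf T}$. By induction, $\Sigma_k=\sum_iY_iY_i^{\mathsf T}=S$. ∎

### 3.2 Controllability of the State Covariance

**Theorem 2** ([8, Theorem 4]). *The covariance of (1) is controllable from time $0$ to $k$ if and only if $G(k,0)\succ0$ and*
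$$\operatorname{range}\Phi_A(k,i)D_{i-1}\subseteq\operatorname{range}G(k,i),\qquad i=1,\dots,k.$$
*If all $A_j$ are invertible, an equivalent condition is that $\hat G(k,0)\succ0$ and $\operatorname{range}D_{i-1}\subseteq\operatorname{range}\hat G(k,i)$ for $i=1,\dots,k$, where $\hat G(k,i)=\Phi_A(k,i)^{-1}G(k,i)\Phi_A(k,i)^{-\mathsf T}$.*

**Proof:** The condition says that $\mathcal V_0=\{0\}$ and that $Q_i=0$ on $\mathcal V_i$ for $i\ge1$. If it holds, then any $S\succeq0$ satisfies Theorem 1 iii) with $S_0=S$ and all other $S_i=0$.

Conversely, assume controllability and take $\Sigma_0=0$. Theorem 1 iii) with $S=0$ shows that $Q_i=0$ on $\mathcal V_i$ for every $i$. Theorem 1 ii) with $S=I$ then shows that $I=0$ on $\mathcal V_0$, so $\mathcal V_0=\{0\}$.

The last assertion follows from $\operatorname{range}\hat G(k,i)=\Phi_A(k,i)^{-1}\operatorname{range}G(k,i)$. ∎

## 4 Continuous-Time Case

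We first recall how a positive definite solution of the covariance equation yields a feedback. We then prove the main theorem by writing down such a solution.

### 4.1 State Feedback Controls

Let $\Phi_A$ denote the state transition matrix of $A$. If $F$ is square integrable, then $A+BF$ is integrable, and under $u=Fx$ the solution of (2) is
$$x(t)=\Phi_{A+BF}(t,0)x(0)+\int_0^t\Phi_{A+BF}(t,s)D(s)\,dw(s).$$
Its second moments are bounded on $[0,T]$, so this control is admissible. By the Itô isometry, its covariance is
$$\Phi_{A+BF}(t,0)\Sigma(0)\Phi_{A+BF}(t,0)^{\mathsf T}+\int_0^t\Phi_{A+BF}(t,s)D(s)D(s)^{\mathsf T}\Phi_{A+BF}(t,s)^{\mathsf T}ds. \tag{3}$$
This is the unique solution, with the given initial value, of
$$\dot\Sigma=(A+BF)\Sigma+\Sigma(A+BF)^{\mathsf T}+DD^{\mathsf T}. \tag{4}$$
Differential equations are understood to hold almost everywhere.

**Proposition 1.** *Let $\Sigma$ be absolutely continuous and positive definite on $[0,T]$, let $U$ be square integrable, and suppose that*
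$$\dot\Sigma=A\Sigma+\Sigma A^{\mathsf T}+BU+U^{\mathsf T}B^{\mathsf T}+DD^{\mathsf T}. \tag{5}$$
*Then $u=U\Sigma^{-1}x$ is admissible and steers the covariance of (2) from $\Sigma(0)$ to $\Sigma(T)$.*

**Proof:** The continuous function $\Sigma^{-1}$ is bounded, so $F=U\Sigma^{-1}$ is square integrable. For this $F$, equation (5) is (4). ∎

### 4.2 Controllability of the State Covariance

The reachability and controllability Gramians are
$$G(T,t)=\int_t^T\Phi_A(T,s)B(s)B(s)^{\mathsf T}\Phi_A(T,s)^{\mathsf T}ds,\qquad \hat G(T,t)=\Phi_A(t,T)G(T,t)\Phi_A(t,T)^{\mathsf T}.$$

**Theorem 3** ([8, Theorem 7]). *Let $A$ be integrable, let $B$ and $D$ be square integrable, and let $D$ be right-continuous. The following are equivalent.*

*i) The covariance of (2) is controllable on $[0,T]$.*

*ii) $G(T,0)\succ0$, and $\operatorname{range}\Phi_A(T,t)D(t)\subseteq\operatorname{range}G(T,t)$ for all $t\in[0,T)$.*

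*iii) $\hat G(T,0)\succ0$, and $\operatorname{range}D(t)\subseteq\operatorname{range}\hat G(T,t)$ for all $t\in[0,T)$.*

**Proof:** Statements ii) and iii) are equivalent because $\operatorname{range}\hat G(T,t)=\Phi_A(t,T)\operatorname{range}G(T,t)$.

Passing to the state $\Phi_A(T,t)x(t)$ replaces $A$, $B$, $D$ by $0$, $\Phi_A(T,t)B$, $\Phi_A(T,t)D$, and changes neither i) nor ii). We may therefore assume that $A=0$, and write
$$G(t)=G(T,t)=\int_t^TB(s)B(s)^{\mathsf T}ds.$$

*i) ⇒ ii).* Let $t\in[0,T)$ and $z\in\ker G(t)$. Then $z^{\mathsf T}B=0$ almost everywhere on $[t,T]$, so under any admissible control
$$z^{\mathsf T}x(T)=z^{\mathsf T}x(t)+\int_t^Tz^{\mathsf T}D(s)\,dw(s).$$
The two terms are uncorrelated by the martingale property. Hence
$$z^{\mathsf T}\Sigma(T)z=z^{\mathsf T}\Sigma(t)z+\int_t^T|D(s)^{\mathsf T}z|^2ds. \tag{6}$$
By i), we can steer from $\Sigma(0)=I$ to $\Sigma(T)=\delta I$ for any $\delta\in(0,1)$. For $t=0$, (6) gives $\delta|z|^2\ge|z|^2$, so $z=0$ and $G(0)\succ0$. For general $t$, the integral in (6) is at most $\delta|z|^2$ for every such $\delta$, so it vanishes. Right-continuity gives $D(t)^{\mathsf T}z=0$. Thus $\operatorname{range}D(t)\subseteq(\ker G(t))^\perp=\operatorname{range}G(t)$.

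*ii) ⇒ i).* Fix $\bar\Sigma_0,\bar\Sigma_T\succ0$, and let $X_0=(\bar\Sigma_0/2)^{1/2}$.

*Step 1: the half that carries the noise.* For $\varepsilon>0$, put
$$H(t)=\varepsilon I+G(t),\qquad F_\varepsilon=-B^{\mathsf T}H^{-1}.$$
Since $\dot H=-BB^{\mathsf T}=BF_\varepsilon H$, the transition matrix of $BF_\varepsilon$ from $s$ to $t$ is $H(t)H(s)^{-1}$. By (3), the covariance produced by this gain from the initial value $X_0^2$ is
$$N(t)=H(t)\left[H(0)^{-1}X_0^2H(0)^{-1}+\int_0^tH(s)^{-1}D(s)D(s)^{\mathsf T}H(s)^{-1}ds\right]H(t)\succ0.$$
As $H(T)=\varepsilon I$,
$$\operatorname{trace}N(T)=\|\varepsilon H(0)^{-1}X_0\|_F^2+\int_0^T\|\varepsilon H(s)^{-1}D(s)\|_F^2\,ds. \tag{7}$$
Diagonalizing $G(s)$ shows that $\|\varepsilon H(s)^{-1}\|\le1$ and $\|H(s)^{-1}G(s)\|\le1$. The second bound gives $\varepsilon H(s)^{-1}v\to0$ as $\varepsilon\to0$ for each $v\in\operatorname{range}G(s)$. By ii), this applies to the columns of $X_0$ at $s=0$, and to the columns of $D(s)$ at every $s<T$. By the first bound, the integrand in (7) is at most $\|D(s)\|_F^2$. Dominated convergence therefore gives $N(T)\to0$. Fix $\varepsilon$ so small that $N(T)\preceq\bar\Sigma_T$.

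*Step 2: the noise-free half.* Put
$$X_T=(\bar\Sigma_T-N(T))^{1/2},\qquad K=G(0)^{-1}(X_0-X_T),\qquad X(t)=X_T+G(t)K.$$
Then $X(0)=X_0$, $X(T)=X_T$, and $\dot X=BW$ with $W=-B^{\mathsf T}K$.

*Step 3: the sum.* Let
$$\Sigma=N+XX^{\mathsf T},\qquad U=F_\varepsilon N+WX^{\mathsf T}.$$
Then $\Sigma(0)=2X_0^2=\bar\Sigma_0$, $\Sigma(T)=\bar\Sigma_T$, and $\Sigma\succeq N\succ0$ on $[0,T]$. The function $U$ is square integrable. Using (4) for $N$,
$$\dot\Sigma=BF_\varepsilon N+NF_\varepsilon^{\mathsf T}B^{\mathsf T}+DD^{\mathsf T}+BWX^{\mathsf T}+XW^{\mathsf T}B^{\mathsf T}=BU+U^{\mathsf T}B^{\mathsf T}+DD^{\mathsf T}.$$
By Proposition 1, the control $u=U\Sigma^{-1}x$ steers the covariance from $\bar\Sigma_0$ to $\bar\Sigma_T$. ∎

**Remark 1.** In the coordinates where $A=0$, the gain is
$$F=-B^{\mathsf T}\big(H^{-1}N+KX^{\mathsf T}\big)\big(N+XX^{\mathsf T}\big)^{-1}.$$
It is continuous when $A$ and $B$ are continuous, and smooth when $A$, $B$, and $D$ are smooth. A controllable constant pair has $G(T,t)\succ0$ for all $t<T$, so the formula also gives the smooth steering of [2], [7].

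**Remark 2.** Some regularity of $D$ is needed for the words "for all $t$", since changing $D$ at one instant does not change (2). Without right-continuity, Theorem 3 holds with "for almost all $t$". The proof of sufficiency is unchanged. For necessity, the increasing family $\ker G(t)$ is constant on each of finitely many intervals that partition $[0,T)$. The vanishing of the integral in (6), applied to a basis of each kernel, gives the inclusion almost everywhere on each interval.

## 5 Numerical Example

Let $T=2$ and $A=0$, and let $e_1,e_2$ be the standard basis of $\mathbb R^2$. Take
$$(B,D)=(e_1,\,I)\ \text{ on }[0,1),\qquad (B,D)=(e_2,\,e_2e_2^{\mathsf T})\ \text{ on }[1,2].$$
Then $G(t)=\operatorname{diag}(1-t,1)$ on $[0,1]$ and $G(t)=\operatorname{diag}(0,2-t)$ on $[1,2]$. Condition ii) of Theorem 3 holds, although the system is not controllable on any window $[t,2]$ with $t\ge1$. Choose
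$$\bar\Sigma_0=2I,\qquad \bar\Sigma_T=\begin{bmatrix}11/4&2\\2&3\end{bmatrix}.$$
With $\varepsilon=1$, Step 1 gives $N(2)=\operatorname{diag}(3/4,1)$. All entries of $X_T$ then equal $1$, so the noise-free part ends at a singular matrix. Steps 2 and 3 give
$$\Sigma(t)=\begin{bmatrix}2+3t^2/4&t\\t&2+t\end{bmatrix},\qquad U(t)=\begin{bmatrix}(3t-2)/4&1\end{bmatrix},\qquad 0\le t<1,$$
$$\Sigma(t)=\begin{bmatrix}11/4&t\\t&t^2-3t+5\end{bmatrix},\qquad U(t)=\begin{bmatrix}1&t-2\end{bmatrix},\qquad 1\le t\le2.$$
This path is positive definite, satisfies (5), and has the prescribed endpoints.

## 6 Concluding Remarks

The continuous-time controllability criterion of [8] follows from a variance identity in one direction and from the sum of two explicit matrix paths in the other. The discrete-time reachable set is obtained in a similar way, with one path for the initial state and one for each noise input.

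The gain constructed here is not claimed to have minimum energy. The argument in [8] also addresses the existence of a minimum-energy gain, which is not part of the statement of the criterion and is not reproved here.

## Appendix

The following is a finite-dimensional form of Douglas's factorization lemma [11]. It is used only in Section 3.

**Lemma 1.** *Let $M_1,M_2\in\mathbb R^{n\times n}$ satisfy $|M_2z|\le|M_1z|$ for all $z$ in a subspace $\mathcal V$. Then there is $C\in\mathbb R^{n\times n}$ with $\|C\|\le1$ and $CM_1z=M_2z$ for all $z\in\mathcal V$. If $|M_2z|=|M_1z|$ for all $z\in\mathcal V$, then $C$ can be chosen orthogonal.*

**Proof:** By the hypothesis, $M_1z\mapsto M_2z$ is a well-defined linear map from $M_1\mathcal V$ onto $M_2\mathcal V$ of norm at most one. Extend it by zero on $(M_1\mathcal V)^\perp$. In the case of equality the map is an isometry, so the two subspaces have the same dimension. Extend it instead by any linear isometry from $(M_1\mathcal V)^\perp$ onto $(M_2\mathcal V)^\perp$. ∎
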